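# Minimum Volume Confidence Regions for Adaptive Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Many bandit and reinforcement learning algorithms are built on the self-normalized confidence ellipsoid, whose squared radius after $T$ adaptive measurements in dimension $d$ is of order $d\log T$. This paper determines how much smaller a confidence region of arbitrary shape can be. For fixed $d$, the minimax volume in the norm of the design matrix is of exact order $(\log T)^{\kappa_d}\sqrt{\log\log T}$, where $\kappa_d=\max\{(d-1)/4,(d-2)/2\}$. The standard ellipsoid has exponent $d/2$, and the best convex region has exponent $(d-1)/2$. The optimum is attained by a slice of a thin ellipsoidal shell. When $(\log\log T)^2\le d\le T^{1/8}$, no region improves on the volume radius of the standard ellipsoid by more than a constant factor. We also give an ellipsoid that is valid for all adaptive designs and has expected squared radius $O(d+\sqrt{d\log T})$ whenever the design happens to be non-adaptive. We prove that this rate is optimal.

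## 1 Introduction

This paper finds the order of the smallest possible volume of a confidence region for linear regression with adaptively chosen covariates. In every fixed dimension $d\ge2$, a region with a hole in it attains this order, and no convex region does.

Suppose that we observe $y_t=\langle x_t,\theta\rangle+\eta_t$ for $t=1,\dots,T$. The parameter $\theta$ and the covariates $x_t$ lie in the unit ball of $\mathbb R^d$, the noise is conditionally sub-Gaussian, and $x_t$ may depend on the past in an unknown way. A confidence region is a set $\mathcal C$, computed from the observations, such that
$$
\mathbb P(\theta\notin\mathcal C)\le\delta\quad\text{for every }\theta\text{ and every way of choosing the covariates.}\tag{1}
$$
Size is measured in the norm of $V=I+\sum_tx_tx_t^\top$. We normalize volume so that a ball of radius $\rho$ in this norm has volume $\rho^d$. If the design is known to be fixed in advance, a squared radius of order $d$ suffices. The standard solution of (1) is the ellipsoid of Abbasi-Yadkori, Pál and Szepesvári [1], which builds on [2], [3]. Its squared radius is of order $\log\det V$, so its volume can be of order $(d\log T)^{d/2}$.

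Earlier work on this gap is of two kinds: *i)* other constructions and *ii)* lower bounds on width. Online-to-confidence-set conversions [4], martingale mixtures [5] and likelihood ratio sets [6] retain a regret or log-determinant term. The bound of [7] replaces this term by an iterated logarithm plus $d$ times the logarithm of the condition number of $V$, which can again be of order $d\log T$.

Vakili, Scarlett and Javidi [8] asked whether the extra width under adaptive sampling is necessary. Lattimore [9] showed that a continuous-time version of the bound in [1] cannot be improved in general. Khamaru et al. [10] gave minimax lower bounds with a factor $d\log T$ for inference on one linear functional. These results describe the extent of a region in one direction, and a long region can have arbitrarily small volume. For $d=1$, the iterated logarithm is known to be unavoidable [11], [12]. As far as we know, the optimal volume has not been determined for any $d\ge2$.

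We answer this question in fixed dimension and in high dimension. For fixed $d\ge2$ and $\delta$, Theorem 1 and its proof give the following minimax volumes, up to constant factors.

| Class of regions | Minimax volume |
|---|---|
| Balls in the $V$-norm with any center (compare [9], [10]) | $(\log T)^{d/2}$ |
| Convex sets | $(\log T)^{(d-1)/2}\sqrt{\log\log T}$ |
| All sets, $d\ge3$ | $(\log T)^{(d-2)/2}\sqrt{\log\log T}$ |
| All sets, $d=2$ | $(\log T)^{1/4}\sqrt{\log\log T}$ |

The saving per coordinate shrinks as $d$ grows. Theorem 2 shows that volume $(c\,d\log T)^{d/2}$ is unavoidable when $(\log\log T)^2\le d\le T^{1/8}$. In this range the ellipsoid of [1] is optimal among all sets, up to a constant factor in its radius.

A practitioner who cannot rule out adaptivity may also ask what guarantee (1) costs when the design was in fact non-adaptive. The squared radius in [1] remains of order $\log\det V$. Theorem 3 shows that the optimal squared radius is of order $d+\sqrt{d\log T}$. It is attained by an ellipsoid that is as cheap to compute as ridge regression.

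The lower bounds come from a design under which $V$ accumulates a large amount of apparent information about a block $r$ of the parameter, while the law of the data depends on $r$ only through its length. The upper bounds come from a martingale that is a quadratic function of $\theta$ and confines it to a thin shell.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|a\|_A^2=a^\top Aa$, and $\operatorname{vol}$ for Lebesgue measure. The unit ball of $\mathbb R^d$ has volume $\omega_d$, and $\omega_d^{2/d}\le2\pi e/d$. For a positive semidefinite matrix $A$, let
$$
\operatorname{Vol}_A(\mathcal C)=\frac{\operatorname{vol}(\mathcal C)\sqrt{\det A}}{\omega_d},\qquad \operatorname{diam}_A(\mathcal C)=\sup_{a,a'\in\mathcal C}\|a-a'\|_A .
$$
Throughout, $0<\delta\le1/10$.

**Definition 1** (Environment and confidence region). An *environment* consists of a parameter $\theta$ with $|\theta|\le1$, a filtration $(\mathcal F_t)$, predictable covariates with $|x_t|\le1$, and adapted responses $y_t=\langle x_t,\theta\rangle+\eta_t$, where $\mathbb E[e^{\lambda\eta_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2/2}$ for all real $\lambda$. It is *Gaussian* if each $\eta_t$ is standard normal and independent of $\mathcal F_{t-1}$. It is *non-adaptive* if all the $x_t$ are $\mathcal F_0$-measurable. A *confidence region* is a jointly measurable, possibly randomized map from histories $(x_t,y_t)_{t\le T}$ to subsets of $\mathbb R^d$ that satisfies (1) in every environment.

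We use two published results. First, by [1, Theorem 1], for fixed $\lambda>0$ and $G=\sum_tx_tx_t^\top$, with probability at least $1-\alpha$,
$$
\Big\|\sum_tx_t\eta_t\Big\|^2_{(\lambda I+G)^{-1}}\le\log\det(I+G/\lambda)+2\log(1/\alpha).\tag{2}
$$
Second, by [13, Theorem II.13], the least singular value of an $n\times p$ standard Gaussian matrix with $n\ge p$ is at least $\sqrt n-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$.

Coverage is converted into volume by exchanging the integrals over the parameter and the data. This is the identity of Ghosh [14] and Pratt [15], which was used in [16] to identify minimum volume regions for the multinomial. We need the following form.

**Observation 1.** Suppose that the law of $(\theta,D)$, restricted to an event $\Omega$, has a Lebesgue density bounded by a function $q(D)$. Then every set-valued rule $\mathcal C$ and every $s>0$ satisfy
$$
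\mathbb P\big(\Omega,\ \theta\in\mathcal C(D),\ \operatorname{vol}\mathcal C(D)\le s\big)\le s\int q(D)\,dD .
$$

To see this, integrate over $\theta\in\mathcal C(D)$ first. For a randomized rule, condition on its randomness.

### 2.1 The shell region

Let $V_t=I+\sum_{s\le t}x_sx_s^\top$, $\hat\theta_t=V_t^{-1}\sum_{s\le t}x_sy_s$ and $\hat y_t=\langle x_t,\hat\theta_{t-1}\rangle$. Write $V=V_T$ and $\hat\theta=\hat\theta_T$. Let $\gamma$ be the largest eigenvalue of $V$, with unit eigenvector $v$. Define the statistics
$$
\bar\theta=V^{-1}\sum_tx_t\,\frac{y_t+\hat y_t}{2},\qquad R=\|\bar\theta\|_V^2-\sum_ty_t\hat y_t
$$
and the constants
$$
\ell=\log(5/\delta),\quad \Gamma=d\log(1+T/d),\quad B=1+\Gamma+6\ell,\quad W=\sqrt{8B\ell},
$$
$$
J=1+\lceil\log_2(1+T)\rceil,\qquad b=1+\sqrt{3(d+2\ell+2\log J)} .
$$
Since $\operatorname{tr}V\le d+T$, we have $\log\det V\le\Gamma$.

**Definition 2** (Shell region). Define an ellipsoid, a slab and a hole by
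$$
\begin{aligned}
\mathcal E&=\{\theta:\ \|\theta-\bar\theta\|_V^2\le\min(4B,\,R+W+1)\},\\
\mathcal S&=\{\theta:\ \sqrt\gamma\,|\langle v,\theta-\hat\theta\rangle|\le b\},\\
\mathcal H&=\{\theta:\ \|\theta-\bar\theta\|_V^2<R-W\}.
\end{aligned}
$$
The *shell region* is $\mathcal C^\star=(\mathcal E\cap\mathcal S)\setminus\mathcal H$.

**Proposition 1.** *$\mathcal C^\star$ is a confidence region. Hence so are $\mathcal E\cap\mathcal S$ and $\mathcal E$.*

*Proof.* Let $\theta$ be the true parameter and put $\varepsilon_t=\hat y_t-\langle x_t,\theta\rangle$. Define $h_t\in[0,1/2]$ by
$$
1-h_t=\big(1+\|x_t\|^2_{V_{t-1}^{-1}}\big)^{-1}=\det V_{t-1}/\det V_t .
$$
Both sequences are predictable. Completing the square shows that the minimum of the ridge objective increases by $(1-h_t)(y_t-\hat y_t)^2$ in round $t$. Evaluating the objective at $\theta$ therefore gives the recursive least squares identity (compare [2])
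$$
\|\theta-\hat\theta\|_V^2+\sum_t(1-h_t)(\eta_t-\varepsilon_t)^2=|\theta|^2+\sum_t\eta_t^2 .\tag{3}
$$
Equivalently,
$$
\|\theta-\hat\theta\|_V^2+\sum_t(1-h_t)\varepsilon_t^2=|\theta|^2+\sum_th_t\eta_t^2+2\sum_t(1-h_t)\varepsilon_t\eta_t .\tag{4}
$$

We intersect five events, each of probability at least $1-\delta/5$. Averaging the sub-Gaussian condition over $\lambda\sim N(0,h_t)$ gives $\mathbb E[e^{h_t\eta_t^2/2}\mid\mathcal F_{t-1}]\le(1-h_t)^{-1/2}$. Markov's inequality for the resulting supermartingale gives the first event,
$$
\sum_th_t\eta_t^2\le\log\det V+2\ell .
$$
Likewise, for predictable $a_t$ and fixed $\lambda>0$, with probability at least $1-\delta/5$,
$$
\sum_ta_t\eta_t\le\frac\lambda2\sum_ta_t^2+\frac\ell\lambda .\tag{5}
$$
The second event is (5) with $a_t=(1-h_t)\varepsilon_t$ and $\lambda=1/2$. On these two events, (4) gives $\|\theta-\hat\theta\|_V^2+\frac12\sum_t(1-h_t)\varepsilon_t^2\le B$. Hence
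$$
\|\theta-\hat\theta\|_V^2\le B,\qquad\sum_t\varepsilon_t^2\le4B .\tag{6}
$$
The third and fourth events are (5) with $a_t=\pm\varepsilon_t$ and $\lambda=\sqrt{\ell/(2B)}$. Together with (6), they give $|\sum_t\varepsilon_t\eta_t|\le W$.

Direct expansion yields
$$
\|\theta-\bar\theta\|_V^2-R=|\theta|^2+\sum_t\varepsilon_t\eta_t,\tag{7}
$$
$$
\bar\theta-\theta=V^{-1}\Big(\tfrac12\sum_tx_t(\eta_t+\varepsilon_t)-\theta\Big)=\tfrac12(\hat\theta-\theta)+\tfrac12V^{-1}\Big(\sum_tx_t\varepsilon_t-\theta\Big).\tag{8}
$$
The right side of (7) lies in $[-W,W+1]$. Since $\|\sum_tx_t\varepsilon_t\|^2_{V^{-1}}\le\sum_t\varepsilon_t^2$, equations (6) and (8) give $\|\bar\theta-\theta\|_V\le\frac12(3\sqrt B+1)\le2\sqrt B$. Thus $\theta\in\mathcal E\setminus\mathcal H$.

The fifth event is that (2) holds with $\alpha=\delta/(5J)$ for all $\lambda\in\{1,2,4,\dots,2^{J-1}\}$. One of these values lies in $[\gamma,2\gamma)$. For that value the log-determinant is at most $d$, and $v$ is an eigenvector of $\lambda I+G$ with eigenvalue at most $3\gamma$. So $|\langle v,\sum_tx_t\eta_t\rangle|\le\sqrt\gamma\,(b-1)$. Since $\gamma\langle v,\hat\theta-\theta\rangle=\langle v,\sum_tx_t\eta_t-\theta\rangle$ and $\gamma\ge1$, we obtain $\theta\in\mathcal S$. ∎

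### 2.2 The masking design

For the lower bounds it is convenient to allow a random parameter and unbounded covariates. Put
$$
K=\lfloor\tfrac18\log_2T\rfloor,\qquad\text{so that }16^K\le\sqrt T .
$$

**Definition 3** (Trial). A *trial* draws $\theta\in\mathbb R^d$ from a prior and makes queries $z_1,z_2,\ldots\in\mathbb R^d$. The responses are $Y_j=\langle z_j,\theta\rangle+Z_j$, with fresh standard normal $Z_j$. Each query, and the decision to stop, may depend on $\theta$, on earlier responses and on independent private randomness. The *transcript* is $(z_j,Y_j)_j$, and we write $G=\sum_jz_jz_j^\top$. The trial is *admissible* if it makes at most $T/2$ queries, $\mathbb E|\theta|^2\le4d$, and $\mathbb E\operatorname{tr}G\le2d^216^K$.

The queries may depend on $\theta$ because (1) quantifies over all pairs of a parameter and a design. For each fixed $\theta$, a trial follows an ordinary randomized sampling policy.

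**Lemma 1.** *Let $T\ge d^8$ exceed a universal constant, and let $\mathcal C$ be a confidence region. There is a randomized rule $\mathcal C'$ on transcripts, convex-valued if $\mathcal C$ is, such that every admissible trial satisfies the following.*

*(a) $\mathbb P(\theta\notin\mathcal C')\le0.11$.*

*(b) For each $s>0$, some Gaussian environment has $\mathbb P(\operatorname{Vol}_V(\mathcal C)\ge s)\ge\mathbb P(\operatorname{Vol}_G(\mathcal C')\ge s)-0.01$. The same holds for diameters. The environment is non-adaptive if the queries depend only on the private randomness.*

*Proof.* Let $\Lambda=\sqrt{200d}$. Replace each pair $(z,Y)$ by $n=\max(1,\lceil\Lambda^2|z|^2\rceil)$ rounds with covariate $x=\Lambda z/\sqrt n$ and responses $y_i=Y/\sqrt n+\xi_i-\bar\xi$. Here the $\xi_i$ are fresh standard normals with average $\bar\xi$. The noises $y_i-\langle x,\theta/\Lambda\rangle$ are independent standard normals, and $Y=\sum_iy_i/\sqrt n$. Cut the resulting sequence after $T$ rounds, or pad it with zero covariates and standard normal responses. Call this history $H$, and put $\mathcal C'=\Lambda\,\mathcal C(H)$.

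Given any $\theta$ with $|\theta|\le\Lambda$, the history $H$ has the law of a Gaussian environment with parameter $\theta/\Lambda$. Since $\mathbb P(|\theta|>\Lambda)\le\mathbb E|\theta|^2/\Lambda^2$, replacing $\Lambda$ by $2\Lambda=\sqrt{800d}$ throughout makes this probability at most $1/200$. We use this larger value from now on, and (a) follows.

The sequence is cut only if $\Lambda^2\operatorname{tr}G>T/2$. This has probability at most $3200d^3/\sqrt T\le1/200$ for large $T$. If the sequence is not cut, then $V\succeq\Lambda^2G$, so the $V$-volume and $V$-diameter of $\mathcal C(H)$ are at least the $G$-volume and $G$-diameter of $\mathcal C'$. Averaging over $|\theta|\le\Lambda$ proves (b). ∎

The next design measures some coordinates with geometrically growing precision in order to distort inference on the others. Coupling a well measured coordinate to a poorly measured one goes back to an example of Lai and Wei [2], and related designs underlie [9], [10]. The additional property needed here is that the direction of an entire block of the parameter stays hidden.

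**Definition 4** (Masking design with $k\ge2$ stages). Let $\theta=(u,r)\in\mathbb R^m\times\mathbb R^p$, where $|r|^2\le1/6$ and $u\sim N(0,3I_m)$ is independent of $r$. Define
$$
s_1=3,\qquad g_j=\frac{s_j}{1+s_j},\qquad s_{j+1}=4(g_j-|r|^2).
$$
By induction, $s_j\in[2,3]$ and $g_j\in[2/3,3/4]$. For each $i\le m$, run the following chain of $k$ queries, in which we suppress the index $i$. Start with $z_1=(e_i,0)$ and $X_1=u_i$. After response $j$, compute $Z_j=Y_j-\langle z_j,\theta\rangle$ and
$$
U_j=X_j+Z_j,\qquad X_j'=X_j-g_jU_j .
$$
If $j<k$, draw a private $\xi_j\sim N(0,I_p)$ and set
$$
w_j=\frac{X_j'}{g_j}\,r+\Big(I-\frac{rr^\top}{g_j}\Big)^{1/2}\xi_j,
$$
$$
z_{j+1}=2\big(z_j-(0,w_j)\big),\qquad X_{j+1}=2\big(X_j'-\langle w_j,r\rangle\big).
$$

Let $N=mk$. We identify the transcript with the collection $D$ of all the $w_j$ and $Y_j$. Let $\zeta\in\mathbb R^m$ have one entry $\langle z_k,\theta\rangle-Y_k=-Z_k$ for each chain. The queries have the form
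$$
z_j=2^{j-1}(e_i,-\varphi_j),\qquad\varphi_j=\sum_{j'<j}2^{1-j'}w_{j'} .\tag{9}
$$
So, given $D$, the map $\theta\mapsto(\zeta,r)$ is a known affine bijection. We write $(\Delta_\zeta,\Delta_r)$ for the image of a displacement $\Delta$ under its linear part.

**Lemma 2.** *Let $Q_r$ be the law of $(D,\zeta)$ given $r$.*

*(a) Under $Q_r$, the vectors $w_j$ are independent and standard normal. Given $D$, the vector $\zeta$ is Gaussian with covariance $g_kI_m$.*

*(b) $Q_r$ is a nondegenerate Gaussian law that depends continuously on $r$, and only through $|r|$. For a universal constant $C_0\ge1$,*
$$
\operatorname{TV}(Q_r,Q_{r'})\le C_0\sqrt N\,\big||r|^2-|r'|^2\big| .
$$

*(c) We always have $\|\Delta\|_G^2\ge|\Delta_\zeta|^2$. If $N\ge32p$, then with probability at least $1-e^{-N/64}$ we also have $\|\Delta\|_G^2\ge(N/18)|\Delta_r|^2$ for all $\Delta$.*

*Proof.* Given $r$, the chains are independent, so consider one of them. Suppose that $X_j\sim N(0,s_j)$ is independent of $(U_{j'},w_{j'})_{j'<j}$. This holds for $j=1$. Then $U_j\sim N(0,1+s_j)$ and $X_j'\sim N(0,g_j)$ are uncorrelated. It follows that $w_j$ has covariance $I_p$ and that $\operatorname{Cov}(w_j,X_j')=r$. Hence $X_j'-\langle w_j,r\rangle$ is uncorrelated with $w_j$ and has variance $g_j-|r|^2$.

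All these variables are jointly Gaussian. So $U_j$, $w_j$ and $X_{j+1}\sim N(0,s_{j+1})$ are independent of each other and of the earlier pairs. By induction, $U_1,w_1,\dots,w_{k-1},U_k,X_k'$ are independent.

Put $\beta_j=2(1-g_j)\in[1/2,2/3]$, so that $-2Z_j=2X_j'-\beta_jU_j$. The recursion for the queries gives $Y_{j+1}-2Y_j=Z_{j+1}-2Z_j-2\langle w_j,r\rangle$. Therefore
$$
Y_1=U_1,\qquad Y_{j+1}-2Y_j=U_{j+1}-\beta_jU_j,\qquad2\zeta_i=2X_k'-\beta_kU_k .\tag{10}
$$
This proves (a) and the first assertion of (b). It also shows that $(Y,\zeta)$ is independent of the $w_j$.

The map $s\mapsto4s/(1+s)$ is $\frac49$-Lipschitz on $[2,3]$, so every $s_j$ is an $8$-Lipschitz function of $|r|^2$. The vector of left sides in (10) has covariance $A\Sigma A^\top$. Here $\Sigma$ is diagonal with entries in $[8/3,4]$, and $A$ is unit lower bidiagonal with subdiagonal entries $-\beta_j$. In particular, $\|A\|\le5/3$ and $\|A^{-1}\|\le3$. The covariance thus has its spectrum in a fixed compact subset of $(0,\infty)$, and it is Lipschitz in $|r|^2$ in operator norm, uniformly in $k$.

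Let $\lambda_1,\dots,\lambda_{k+1}$ be the eigenvalues of the covariance at $r$ relative to the covariance at $r'$. They are bounded away from zero, and $|\lambda_j-1|=O(||r|^2-|r'|^2|)$. Hence
$$
\operatorname{KL}(Q_r\,\|\,Q_{r'})=\frac m2\sum_j(\lambda_j-1-\log\lambda_j)=O\big(N(|r|^2-|r'|^2)^2\big),
$$
and Pinsker's inequality completes (b).

The last queries of the chains contribute $|\Delta_\zeta|^2$ to $\|\Delta\|_G^2$. Also $\langle w_j,\Delta_r\rangle=\langle z_j,\Delta\rangle-\frac12\langle z_{j+1},\Delta\rangle$, so summing over all chains and stages gives
$$
\sum\langle w_j,\Delta_r\rangle^2\le\tfrac94\|\Delta\|_G^2 .
$$
There are $n=m(k-1)\ge N/2\ge16p$ vectors $w_j$. By the singular value bound with $t=\sqrt n/4$, the left side is at least $(n/4)|\Delta_r|^2$ for all $\Delta$, except with probability $e^{-n/32}$. This proves (c). ∎

By (9) and Lemma 2(a), each $\varphi_j$ is centered with covariance at most $\frac43I$. If $m+p=d$ and $k=K$, every query therefore satisfies $\mathbb E|z_j|^2\le d4^K$. Thus $\mathbb E\operatorname{tr}G\le d^2K4^K\le d^216^K$, and the masking design is admissible for large $T\ge d^8$.

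## 3 Results

Our main result identifies the optimal volume in fixed dimension.

**Theorem 1.** *Fix $d\ge1$ and $\delta$, and let $\kappa_d=\max\{(d-1)/4,(d-2)/2\}$. There are constants $c,C>0$, depending only on $d$ and $\delta$, such that the following hold for all large $T$.*

*(i) On every history,*
$$
\operatorname{Vol}_V(\mathcal C^\star)\le C(\log T)^{\kappa_d}\sqrt{\log\log T}.
$$
*For every confidence region $\mathcal C$, there is a Gaussian environment in which, with probability at least $1/2$,*
$$
\operatorname{Vol}_V(\mathcal C)\ge c(\log T)^{\kappa_d}\sqrt{\log\log T}.
$$

*(ii) For convex regions, both statements hold with $(d-1)/2$ in place of $\kappa_d$ and $\mathcal E\cap\mathcal S$ in place of $\mathcal C^\star$.*

*Proof.* Put $p=d-1$.

*Upper bounds.* Use the coordinates $V^{1/2}\theta$, with $v$ as the first axis. The slab confines the first coordinate to an interval of length $2b=O(\sqrt{\log\log T})$. This settles $d=1$.

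For $d\ge2$, each slice of $\mathcal E\setminus\mathcal H$ orthogonal to $v$ is empty or is an annulus in $\mathbb R^p$. Its squared radii satisfy $0\le a\le a'\le4B$ and $a'-a\le2W+1$. Its volume $\omega_p(a'^{p/2}-a^{p/2})$ is at most
$$
2\sqrt{2W+1}\quad\text{if }p=1,\qquad\tfrac p2\,\omega_p(4B)^{p/2-1}(2W+1)\quad\text{if }p\ge2 .
$$
Since $B=O(\log T)$ and $W=O(\sqrt{\log T})$, this is $O((\log T)^{\kappa_d})$. Each slice of $\mathcal E$ has volume at most $\omega_p(4B)^{p/2}$, which gives the upper bound in (ii).

*The trial.* For the lower bounds, first let $d\ge2$ and put $h=1/(100C_0\sqrt K)$. Draw $r$ from the uniform law $\nu$ on one of the sets
$$
A_1=\{|r|^2\le h\},\qquad A_2=\{1/6-h\le|r|^2\le1/6\}.
$$
Run the masking design with $m=1$ and $k=K$.

We add a second phase, which accounts for the iterated logarithm. Let $\phi$ be the standard normal density, and put
$$
L=\sqrt{\log K},\qquad q_0=2L\phi(L),\qquad M=\lceil4/q_0\rceil,\qquad a_j=(2L)^j .
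$$
For $j=1,\dots,M$, query $a_jz_K$. After subtracting the known term $a_jY_K$, the response is $Y_j'=a_j\zeta+Z_j'$. Then toss a coin with heads probability
$$
\exp\big((Z_j'^2-L^2)/2\big)\,\mathbf 1\{|Z_j'|\le L\},
$$
and stop at the first head. Call its index $\tau$, with $\tau=\infty$ if there is none. The tosses are independent and have heads probability $q_0$, so $\mathbb P(\tau>M)\le e^{-4}<0.02$. Since $M=O(\sqrt K)$, we have $\sum_{j\le M}a_j^2\le4^K$ for large $T$. The whole trial is therefore admissible.

*Decoupling.* Express the rule $\mathcal C'$ of Lemma 1 in the coordinates $(\zeta,r)$. Fix $r_*$ in the support of $\nu$. Let $\mathbb P_*$ be the law under which $r\sim\nu$ is independent of $(D,\zeta)\sim Q_{r_*}$, and the second phase is run as above. That phase depends only on $(D,\zeta)$ and fresh randomness. By Lemma 2(b), the joint law of $r$, $\zeta$ and the full transcript under $\mathbb P_*$ is within total variation $0.01$ of its true law. Hence $\mathbb P_*((\zeta,r)\notin\mathcal C')\le0.12$.

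Let $F$ be the set of values $\zeta'$ for which the slice $\{r':(\zeta',r')\in\mathcal C'\}$ has $\nu$-measure greater than $1/2$. Under $\mathbb P_*$, the variable $r$ is independent of $(\zeta,\mathcal C')$. Therefore
$$
\mathbb P_*(\zeta\notin F)\le0.24 .\tag{11}
$$

*The length of $F$.* Generate all $M$ responses and coins, whether or not the trial stops. On $\{\tau=j\}$, the set $F$ equals a set $F_j$ determined by $D$, by $Y_1',\dots,Y_j'$ and by the randomness of the rule.

Condition on $D$ and $Y_1',\dots,Y_{j-1}'$. By Lemma 2(a), the variable $a_j\zeta$ then has a Gaussian density $f$ with variance
$$
\frac{a_j^2}{1/g_K+\sum_{i<j}a_i^2}\ge2L^2 .
$$
On the event that coin $j$ shows heads, the pair $(a_j\zeta,Y_j')$ has density
$$
f(x)\,\phi(L)\,\mathbf 1\{|y-x|\le L\}\le q(y):=\phi(L)\sup_{|z|\le L}f(y-z).
$$
Moreover, $\int q=\phi(L)(1+2L\max f)\le2\phi(L)$. Observation 1 gives
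$$
\mathbb P_*\big(\tau=j,\ \zeta\in F_j,\ a_j\operatorname{vol}(F_j)\le L/50\big)\le q_0/50 .
$$
The sum of these bounds over $j\le M$ is at most $0.1$. Together with (11), this shows that with $\mathbb P_*$-probability at least $0.64$,
$$
\tau\le M\quad\text{and}\quad a_\tau\operatorname{vol}(F)>L/50 .\tag{12}
$$

*The volume of $\mathcal C'$.* Under the true law, (12) and the event of Lemma 2(c) hold together with probability at least $0.62$ for large $T$. On this event,
$$
\|\Delta\|_G^2\ge\tfrac12\Big(a_\tau^2\Delta_\zeta^2+\frac K{18}|\Delta_r|^2\Big).
$$
If every slice of $\nu$-measure greater than $1/2$ has volume at least $\sigma$, Fubini's theorem now gives
$$
\operatorname{Vol}_G(\mathcal C')\ge c\,L\,K^{p/2}\sigma .
$$
With $A_1$ we may take $\sigma=\frac12\operatorname{vol}(A_1)\ge cK^{-p/4}$. With $A_2$ we may take $\sigma=\frac12\operatorname{vol}(A_2)\ge cK^{-1/2}$. The better of the two choices gives $cLK^{\kappa_d}$.

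If $\mathcal C$ is convex, use $A_2$. A slice of $\nu$-measure greater than $1/2$ contains a pair of opposite points, and hence the origin. It therefore contains the segments from the origin to its points in $A_2$. These segments have length at least $7^{-1/2}$ and cover more than half of all directions. So we may take $\sigma=\frac12\omega_p7^{-p/2}$, which gives $cLK^{(d-1)/2}$.

For $d=1$ there is no block $r$. We take $F=\mathcal C'$, and (12) gives the bound $cL$ directly. In every case, Lemma 1(b) completes the proof. ∎

The two terms in $\kappa_d$ correspond to the two priors. The data determine $|r|^2$ only to within order $K^{-1/2}$. This leaves either a small ball or a large thin shell of plausible values, and the ball has the larger order of volume only when $d=2$.

The opposite points used in the convex case exist for every region. They show that for $d\ge2$ the squared diameter must be of order at least $\log T$, in agreement with [9], [10]. This gives the first row of the table in Section 1.

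### 3.1 High dimension

One masking design leaves the block $u$ well localized. To obtain the right dependence on $d$, we mask that block with a smaller one and repeat.

**Theorem 2.** *There are universal constants $c,T_0>0$ with the following property. Let $T\ge T_0$ and $(\log\log T)^2\le d\le T^{1/8}$. For every confidence region $\mathcal C$, there is a Gaussian environment in which, with probability at least $1/2$,*
$$
\operatorname{Vol}_V(\mathcal C)^{2/d}\ge c\,d\log T .
$$

*Proof.* Let $n=\lceil\log_2\log K\rceil$. Put $p_l=\lfloor d/2^l\rfloor$ for $2\le l\le n+1$, and $p_1=d-\sum_{l\ge2}p_l$. Put $K_l=\lfloor K/2^l\rfloor$ for $l\le n$. Since $d\ge(\log K)^2$, for large $T$ and all $l\le n$ we have
$$
\frac{\log K}8\le p_{n+1}\le\frac d{\log K},\qquad p_l\le8p_{l+1},\qquad K_l\ge\frac K{2^{l+1}}\ge\frac K{4\log K}.\tag{13}
$$

Let $\theta=(r_1,u_2,\dots,u_{n+1})$ have independent blocks $r_1\sim N(0,I_{p_1}/(12p_1))$ and $u_l\sim N(0,3I_{p_l})$. For $l=1,\dots,n$, proceed as follows. If $|r_l|^2>1/6$, abort. Otherwise run the masking design on $(u_{l+1},r_l)$ with $K_l$ stages. Call the outcome $(D_l,\zeta_l)$, and set
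$$
r_{l+1}=\zeta_l/\sqrt{12p_{l+1}} .
$$

This defines a trial. Indeed, $r_l=P_l\theta+b_l$, where the matrix $P_l$ and the vector $b_l$ are determined by $D_1,\dots,D_{l-1}$. A query to $(u_{l+1},r_l)$ is thus a query to $\theta$ followed by a known shift of the response. The block $u_{l+1}$ is untouched before level $l$, so Lemma 2 applies conditionally on the earlier levels and on $r_l$.

We check admissibility, setting $P_l=0$ after an abort. Let $f_l=\mathbb E(1+\|P_l\|_{\mathrm F}^2)$, so that $f_1\le d$. By (9), each query at level $l$ has expected squared norm at most $4^{K_l}f_l/3$. The rows of $P_{l+1}$ are the last queries of that level divided by $\sqrt{12p_{l+1}}$, so $f_{l+1}\le4^{K_l}f_l$. There are at most $dK$ queries, and each has expected squared norm at most $d4^K$. Also $\mathbb E|\theta|^2\le4d$. Hence the trial is admissible.

Let $\Omega$ be the event that there is no abort. Each $\zeta_l$ is the negative of a vector of fresh noises. So $12p_l|r_l|^2$ is chi-squared with $p_l$ degrees of freedom whenever level $l$ is reached. Chernoff's bound and (13) give
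$$
\mathbb P(\Omega^c)\le\sum_{l\le n}(2/e)^{p_l/2}\le0.01
$$
for large $T$. On $\Omega$, the transcript is a function of $(D_1,\dots,D_n)$. The same variables determine the affine bijection $\theta\mapsto(r_1,\dots,r_{n+1})$, and we express $\mathcal C'$ in these coordinates.

Let $q_{l,\rho}$ be the density of $D_l$ when $|r_l|^2=\rho$, and let $\bar q_l=\sup_{0\le\rho\le1/6}q_{l,\rho}$. Its integral is the Shtarkov integral [17] of a one-parameter family. For a finite increasing grid $(\rho_i)$,
$$
\max_iq_{l,\rho_i}\le q_{l,\rho_0}+\sum_{i\ge1}(q_{l,\rho_i}-q_{l,\rho_{i-1}})_+ .
$$
Integrating, applying Lemma 2(b) and refining the grid, we get $\int\bar q_l\le2C_0\sqrt{dK}$.

By Lemma 2(a), the conditional density of $r_{l+1}$ given $r_1,D_1,\dots,r_l,D_l$ is at most $(3p_{l+1})^{p_{l+1}/2}$. The density of $r_1$ is at most $(3p_1)^{p_1/2}$. On $\Omega$, the joint density of all the $r_l$ and $D_l$ is therefore at most
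$$
\prod_{l\le n+1}(3p_l)^{p_l/2}\prod_{l\le n}\bar q_l(D_l).
$$
Observation 1 and Lemma 1(a) show that with probability at least $0.78$, the event $\Omega$ holds and
$$
\operatorname{vol}(\mathcal C')\ge0.1\,(2C_0\sqrt{dK})^{-n}\prod_{l\le n+1}(3p_l)^{-p_l/2}.\tag{14}
$$

Level $l$ makes $p_{l+1}K_l\ge p_lK_l/8$ queries. By (13), Lemma 2(c) applies at every level, with total failure probability at most $0.01$. Add the resulting inequalities, averaging the two inequalities at the last level. With $K_{n+1}=1$, this gives
$$
\|\Delta\|_G^2\ge\frac1{288}\sum_{l\le n+1}p_lK_l|\Delta_{r_l}|^2 .
$$
Combining this with (14), with probability at least $0.77$,
$$
\omega_d\operatorname{Vol}_G(\mathcal C')\ge0.1\cdot864^{-d/2}\,(2C_0\sqrt{dK})^{-n}\prod_{l\le n}K_l^{p_l/2}.
$$
By (13) and $\sum_l(l+1)p_l\le4d$,
$$
\prod_{l\le n}K_l^{p_l}\ge K^{d-p_{n+1}}2^{-4d}\ge\big(K/(16e)\big)^d .
$$
Also $n\log(2C_0\sqrt{dK})=O(d)$, because $\log K\le\sqrt d$. Since $\omega_d^{2/d}\le2\pi e/d$, we conclude that $\operatorname{Vol}_G(\mathcal C')^{2/d}\ge c\,dK$. Lemma 1(b) completes the proof. ∎

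For fixed $\delta$, the ellipsoid of [1] and the ellipsoid $\mathcal E$ both satisfy $\operatorname{Vol}_V^{2/d}=O(d\log T)$. Theorem 2 is therefore sharp up to its constant.

### 3.2 Non-adaptive designs

The radius of $\mathcal E$ depends on the data through $R$. We next show that it becomes much smaller on non-adaptive designs, although the construction is not told that the design is non-adaptive.

**Theorem 3.** *(i) The squared radius of $\mathcal E$, taken to be zero if $\mathcal E$ is empty, never exceeds $4B$. In every non-adaptive environment, its expectation is at most*
$$
6d+3+2W=O\Big(d+\sqrt{d\log(1+T/d)\log(1/\delta)}+\log(1/\delta)\Big).
$$

*(ii) There are universal constants $c,T_0>0$ with the following property. Let $T\ge T_0$ and $2\le d\le T^{1/8}$. For every confidence region $\mathcal C$, there is a non-adaptive Gaussian environment in which, with probability at least $1/2$,*
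$$
\operatorname{diam}_V(\mathcal C)^2\ge c\big(d+\sqrt{d\log T}\big).
$$

*Proof.* (i) The first assertion holds by definition. For the second, condition on $\mathcal F_0$, and let $\mathbf X$ be the matrix with rows $x_t^\top$. The vector $\varepsilon$ is a linear function of $(\theta,\eta)$. Identity (3) is algebraic, so it holds for all values of $(\theta,\eta)$. Since $1-h_t\ge1/2$, it shows that the map $(\theta,\eta)\mapsto\eta-\varepsilon$ has operator norm at most $\sqrt2$. Hence the map $(\theta,\eta)\mapsto\eta+\varepsilon$ has norm at most $2+\sqrt2<\sqrt{12}$.

The $\eta_t$ are martingale differences with variance at most one, so the second moment matrix of $(\theta,\eta)$ is at most the identity. Therefore
$$
\mathbb E\,|V^{-1/2}\mathbf X^\top(\eta+\varepsilon)|^2\le12\,\|V^{-1/2}\mathbf X^\top\|_{\mathrm F}^2\le12d .
$$
By (8), $\mathbb E\|\bar\theta-\theta\|_V^2\le6d+2$.

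Taking expectations in (4) and using $\sum_th_t\le\log\det V$ gives $\mathbb E\sum_t\varepsilon_t^2\le2(1+\Gamma)$. Thus $\mathbb E|\sum_t\varepsilon_t\eta_t|\le\sqrt{2(1+\Gamma)}\le W$. By (7), the squared radius is at most
$$
\|\bar\theta-\theta\|_V^2+\Big|\sum_t\varepsilon_t\eta_t\Big|+W+1,
$$
and the claim follows.

(ii) Use the masking design with $m=\lceil d/2\rceil$, $p=\lfloor d/2\rfloor$ and $k=K$. Consider the two trials with $r=0$ and $r=r_0$, where $|r_0|^2=1/(100C_0\sqrt N)$. When $r=0$ we have $w_j=\xi_j$, so the queries depend only on private randomness. We work under this first trial, in the coordinates $(\zeta,r)$.

Lemma 1(a) gives $\mathbb P((\zeta,0)\notin\mathcal C')\le0.11$. Applying it to the second trial and using Lemma 2(b) gives $\mathbb P((\zeta,r_0)\notin\mathcal C')\le0.12$. Let $F=\{\zeta':(\zeta',0)\in\mathcal C'\}$. The conditional density of $\zeta$ given $D$ is at most one, so Observation 1 gives
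$$
\mathbb P\big(\zeta\in F,\ \operatorname{vol}(F)\le0.1\big)\le0.1 .
$$

Thus, with probability at least $0.66$, both points lie in $\mathcal C'$, the set $F$ has volume greater than $0.1$, and the event of Lemma 2(c) holds. The two points give
$$
\operatorname{diam}_G(\mathcal C')^2\ge N|r_0|^2/18\ge c\sqrt{dK}.
$$
The volume of $F$ gives $\omega_m\operatorname{diam}_I(F)^m\ge0.1$, so $\operatorname{diam}_G(\mathcal C')^2\ge\operatorname{diam}_I(F)^2\ge cd$. Lemma 1(b) completes the proof. ∎

## 4 Discussion and Extensions

### 4.1 Relationship to online-to-confidence-set conversions

The martingale $\sum_t\varepsilon_t\eta_t$ is central to [4], where it is combined with a regret bound to control $\sum_t\varepsilon_t^2$, as in (6). We use it a second time, as a test statistic. It has fluctuations of order $\sqrt{d\log T}$ at the true parameter, and by (7) it is an observable quadratic function of a candidate parameter. Its upper tail bound gives the ellipsoid $\mathcal E$, and its lower tail bound gives the hole $\mathcal H$.

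The square root in Theorem 3 resembles the one for honest nonparametric confidence balls [18], [19]. There too, a quadratic loss is estimated more accurately than its own size. The slab uses the familiar device of tuning a self-normalized bound over a geometric grid, as in [7].

### 4.2 Scope of the lower bounds

The lower bounds require coverage only at time $T$, so they also apply to confidence sequences. Conversely, compute $\mathcal C^\star$ from the first $t$ rounds, keeping the constants for horizon $T$. These regions cover $\theta$ simultaneously for all $t\le T$ with probability at least $1-\delta$. To see this, apply Proposition 1 to the design that switches to zero covariates after the first failure of coverage. Such rounds leave the region unchanged.

As in [1], our regions see the data but not the policy that produced them. The lower bounds do not apply to regions tailored to one known policy, and they are not regret lower bounds. We have not determined the optimal dependence on $\delta$, or the sharp dependence on $d$ when $d$ grows more slowly than $(\log\log T)^2$.

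### 4.3 Computation

In addition to the usual ridge statistics, $\mathcal E$ and $\mathcal H$ require only the running sums $\sum_tx_t\hat y_t$ and $\sum_ty_t\hat y_t$. They can be maintained in $O(d^2)$ operations per round. The slab requires a leading eigenvector of $V$. Linear functions can be maximized over $\mathcal E$ in closed form, so it can be used directly in optimistic algorithms.

## 5 Summary

In fixed dimension, the smallest confidence region for adaptive linear regression has normalized volume of order $(\log T)^{\kappa_d}\sqrt{\log\log T}$. A slice of an ellipsoidal shell attains this order, and for $d\ge2$ convexity costs a power of $\log T$. In high dimension, the self-normalized ellipsoid has the optimal volume radius among all sets, up to a constant. On non-adaptive designs, the optimal squared radius of a region that guards against adaptivity is of order $d+\sqrt{d\log T}$.
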